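# HOW MANY CORRELATIONS DOES EXACT LASSO SCREENING NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dome test screens a unit-norm lasso dictionary by correlating each codeword with the target and with one selected codeword, or *anchor*. We determine how many anchors are needed to reject everything that the dual solution itself would reject. Suppose at most $s$ of the $m$ codewords have dual slack below $\gamma$. A parameter-free randomized continuation of the dome construction finishes after at most $2s+1/(4\lambda^2\gamma)$ anchors in expectation. For fixed regularization $\lambda$, $s\ge2$ and $\gamma\to0$, the best deterministic test needs $(1+o(1))K(1+u)^2/(4u)$ anchors. Here $K$ is an explicit constant times $1/\gamma$, and $u\ge1$ solves $u-1-\ln u=4s/K$. For safe randomized tests that query arbitrary pairs of codewords, the optimal number of correlations is $\Theta(m(s+K))$ when $\gamma$ is small, $2\le s\le K^2/4$ and $m\ge2(s+K)$. The lower bounds are worst-case, allow high dimension, and apply to tests that see the dictionary only through these correlations.

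**Index Terms**— Lasso, Safe screening, Query complexity.

## 1. INTRODUCTION

Given unit vectors $\mathbf x,\mathbf b_1,\dots,\mathbf b_m\in\mathbb R^p$, the lasso solves

$$\min_{\mathbf w}\ \tfrac12\Big\|\mathbf x-\sum_{i=1}^m w_i\mathbf b_i\Big\|^2+\lambda\sum_{i=1}^m|w_i|.\tag{1}$$

A safe screening test discards codewords $\mathbf b_i$ that provably receive zero weight. The dome test of Xiang and Ramadge [1], which strengthens the sphere tests of [2, 3], uses the $2m$ correlations $\mathbf x^T\mathbf b_i$ and $\mathbf b_*^T\mathbf b_i$. Here $\mathbf b_*$ is the signed codeword most correlated with $\mathbf x$. The benchmark in [1] is the *core rejection test*, which knows the dual solution. We ask how many codewords must play the role of $\mathbf b_*$ before that benchmark is reached.

Later tests use more hyperplanes [4], variational inequalities [5] or primal-dual pairs [6, 7]. Gap-based tests reject a codeword of dual slack $\gamma$ once the duality gap is of order $\gamma^2$ [8]. For conditional gradient methods, which introduce at most one codeword per iteration, this leads to a bound of $O(1/\gamma^2)$ iterations [9]. The identification bounds for away-step methods [10, 11] involve a curvature or growth constant of the problem. Garber [11] also obtains $O(1/\gamma)$ in the special case where the optimum is a single vertex. The lower bounds in [11, 12] concern linear optimization oracles and use a degenerate or dense optimum.

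We show that $O(s+1/\gamma)$ anchors suffice for fixed $\lambda$, where $s$ counts the codewords with slack below $\gamma$. The bound does not depend on $m$, $p$ or any condition number. We then show that a deterministic version of our test is optimal among deterministic anchor tests, including the leading constant as $\gamma\to0$, for every $s\ge2$. Even if the solution has only two nonzero weights, a safe randomized test may need $\Omega(m/\gamma)$ pairwise correlations before it rejects anything.

Several ingredients are borrowed. Solving a problem on the span of selected pivots is familiar from low-rank kernel methods [13]. Our potential function adapts the logarithmic regret argument for strongly convex losses [14], and we derandomize by conditional expectations. The random coloring in §4.1 is in the style of the kernel query lower bounds of [15].

We define the models in §2, analyze the test in §3, prove the lower bounds in §4 and conclude in §5.

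## 2. PRELIMINARIES

Let $\mathbf q=\mathbf x/\lambda$ and $\mathcal F=\{\boldsymbol\theta:|\mathbf b_i^T\boldsymbol\theta|\le1\text{ for all }i\}$. The dual solution $\tilde{\boldsymbol\theta}$ is the point of $\mathcal F$ closest to $\mathbf q$. A pair $(\mathbf w,\boldsymbol\theta)$ is primal-dual optimal if and only if

$$\boldsymbol\theta\in\mathcal F,\qquad \mathbf q-\boldsymbol\theta=\frac1\lambda\sum_iw_i\mathbf b_i,\qquad \mathbf b_i^T\boldsymbol\theta=\operatorname{sign}w_i\ \text{ if }w_i\ne0.\tag{2}$$

The *slack* of $\mathbf b_i$ is $1-|\mathbf b_i^T\tilde{\boldsymbol\theta}|$. The core rejection test rejects precisely the codewords with positive slack.

Fix $0<\lambda<\mu\le1$ throughout. We consider instances with $\lambda<\lambda_{\max}\le\mu$, where $\lambda_{\max}=\max_i|\mathbf x^T\mathbf b_i|$. Taking $\mu=1$ admits every instance with a nonzero solution. Let $\mathcal D(s,\gamma)$ be the class of instances, of any size and dimension, in which at most $s$ codewords have slack below $\gamma$. For example, $s$ can be the number of tight constraints and $\gamma$ the smallest positive slack.

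A test is given $\lambda,\mu,s,\gamma$ and all the numbers $\mathbf x^T\mathbf b_i$. It gains further information adaptively in one of two ways.

- An *anchor test* selects a codeword and receives its correlations with all $m$ codewords.
- A *pair test* selects two codewords and receives their correlation.

Other computation is free and exact. The dome test uses one anchor. More generally, a method that sees the dictionary only through correlations with combinations of $\mathbf x$ and a growing working set is an anchor test, whose anchors are that working set.

A test is *safe* if on every instance, with probability one, it rejects only codewords of positive slack. A safe test is *exact* on an instance if it rejects all of them. Let $\kappa(s,\gamma)$ be the least $k$ such that some deterministic safe anchor test is exact on all of $\mathcal D(s,\gamma)$ using at most $k$ anchors.

The answer will be expressed through

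$$C=\max_{\lambda\le c\le\mu}\frac{(1-c^2)(c-\lambda)}{\lambda c^2},\qquad K=\frac C\gamma,\tag{3}$$

and the continuous increasing function

$$F(S)=\frac{(1+u)^2}{4u},\quad\text{where }u\ge1\text{ solves }u-1-\ln u=4S.\tag{4}$$

For example, $C\approx0.42$ when $\lambda=0.5$ and $\mu=0.8$, while $F(0)=1$ and $F(1)\approx2.27$. Since $1-1/u\le\ln u\le(u-1/u)/2$,

$$1+S\ \le\ F(S)=S+\frac34+\frac1{4u}+\frac{\ln u}4\ \le\ 1+2S.\tag{5}$$

In particular, $F(S)/S\to1$ as $S\to\infty$. Unless stated otherwise, $o(1)$ refers to $\gamma\to0$.

## 3. THE ITERATED DOME TEST

The dome is built from $\mathbf x/\lambda_{\max}$, the best feasible point on the line through $\mathbf x$, and from a constraint $\mathbf b_*$ that is tight there. We repeat this construction on a growing subspace.

At step $j$, let $V_j$ be the span of $\mathbf x$ and the earlier anchors $\mathbf a_1,\dots,\mathbf a_{j-1}$. Let $P_j$ be the orthogonal projection onto $V_j$. The known correlations determine the coordinates of every $P_j\mathbf b_i$. They also determine whether $\mathbf b_i\in V_j$, since this means $\|P_j\mathbf b_i\|=1$.

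1. Solve (1) for the dictionary $\{P_j\mathbf b_i\}$, obtaining weights $\hat{\mathbf w}$ and dual solution $\boldsymbol\theta_j$.
2. Let $I_j=\{i:\hat w_i\ne0,\ \mathbf b_i\notin V_j\}$. If $I_j$ is empty, reject every $\mathbf b_i$ with $|\mathbf b_i^T\boldsymbol\theta_j|<1$ and stop.
3. Otherwise choose $i\in I_j$ and take $\mathbf a_j=\operatorname{sign}(\hat w_i)\mathbf b_i$ as the next anchor.

The *random rule* chooses $i$ with probability proportional to $|\hat w_i|$. A deterministic rule is given in Lemma 2.

The point $\boldsymbol\theta_j$ is the point of $\mathcal F\cap V_j$ closest to $\mathbf q$. Thus $\boldsymbol\theta_1=\mathbf x/\lambda_{\max}$, and the first anchor is $\mathbf b_*$. If $I_j$ is empty, then $(\hat{\mathbf w},\boldsymbol\theta_j)$ satisfies (2) for the original dictionary. The anchors are distinct, so the test always stops. It is therefore safe and exact, and it also solves (1).

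It remains to count the anchors. At a nonterminal step, let $\mathbb E_j$ average over the candidates with the probabilities of the random rule. Define

$$\bar{\mathbf a}_j=\mathbb E_j[P_j\mathbf a_j],\qquad \mathbf g_j=\bar{\mathbf a}_j-\mathbf a_j,\qquad \sigma_j=1-\mathbf a_j^T\tilde{\boldsymbol\theta},$$

$$\Omega_j=\|\hat{\mathbf w}\|_1/\lambda,\qquad v_j=\|\boldsymbol\theta_j\|,\qquad \Delta_j=(\mathbf q-\boldsymbol\theta_j)^T(\tilde{\boldsymbol\theta}-\boldsymbol\theta_j).$$

Note that $\sigma_j$ is at least the slack of the $j$-th anchor.

**Lemma 1.** *At every nonterminal step:*

*(a) $1/\mu\le v_j\le1/\lambda$ and $\Omega_j\le v_j(1/\lambda-v_j)\le1/(4\lambda^2)$.*

*(b) $\mathbb E_j\|\mathbf g_j\|^2\le1-v_j^{-2}$.*

*(c) $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta_j\|^2\le\Delta_j$, and $\|\tilde{\boldsymbol\theta}-\boldsymbol\theta_l\|^2\le2\Delta_j$ for all $l\ge j$.*

*(d) $\mathbf g_j^T\tilde{\boldsymbol\theta}\ge\sigma_j+\Delta_j/\Omega_j$ for every candidate.*

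*Proof.* (a) By (2) for the projected problem, $0<\Omega_j=(\mathbf q-\boldsymbol\theta_j)^T\boldsymbol\theta_j\le v_j(1/\lambda-v_j)$. Also $v_j\ge\|\mathbf q\|-\|\mathbf q-\boldsymbol\theta_1\|=1/\lambda_{\max}$.

(b) Since $\bar{\mathbf a}_j\in V_j$, we have $\mathbb E_j\|\mathbf g_j\|^2=1-\|\bar{\mathbf a}_j\|^2$. Moreover $\bar{\mathbf a}_j^T\boldsymbol\theta_j=1$, so $\|\bar{\mathbf a}_j\|\ge1/v_j$.

(c) Feasibility of $\boldsymbol\theta_j$ gives $G_j:=(\mathbf q-\tilde{\boldsymbol\theta})^T(\tilde{\boldsymbol\theta}-\boldsymbol\theta_j)\ge0$, and $\Delta_j=\|\tilde{\boldsymbol\theta}-\boldsymbol\theta_j\|^2+G_j$. The quantity

$$\|\mathbf q-\boldsymbol\theta_j\|^2-\|\mathbf q-\tilde{\boldsymbol\theta}\|^2=\|\tilde{\boldsymbol\theta}-\boldsymbol\theta_j\|^2+2G_j$$

is nonincreasing in $j$ and is at most $2\Delta_j$. Both claims follow.

(d) Expanding $\mathbf q-\boldsymbol\theta_j$ by (2) gives

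$$\lambda\Delta_j=\Big(\sum_{i\in I_j}|\hat w_i|\Big)(\bar{\mathbf a}_j^T\tilde{\boldsymbol\theta}-1)+\sum_{i\notin I_j}\big(\hat w_i\mathbf b_i^T\tilde{\boldsymbol\theta}-|\hat w_i|\big).$$

The last sum is nonpositive and $\Delta_j\ge0$. Hence $\bar{\mathbf a}_j^T\tilde{\boldsymbol\theta}-1\ge\Delta_j/\Omega_j$. ∎

The next lemma limits the total slack of the anchors. In Lemmas 2 and 3 we may start counting steps at any point of a run, conditioning on the past. We assume that constants $\Omega,\nu$ satisfy

$$\Omega_j\le\Omega,\qquad1-v_j^{-2}\le\nu\tag{6}$$

at all remaining nonterminal steps, whichever anchors are chosen. Let $N$ be the number of remaining anchors.

**Lemma 2.** *Fix $\alpha\in(0,1]$ and positive weights $\omega_j$ with partial sums $W_j$. For any $k$, put $n=\min(N,k)$. Under (6), the random rule satisfies*

$$\mathbb E\sum_{j\le n}\omega_j\Big(\sigma_j+\frac{(1-\alpha)\Delta_j}\Omega\Big)\le\frac{\nu\Omega}{4\alpha}\,\mathbb E\sum_{j\le n}\frac{\omega_j^2}{W_j}.\tag{7}$$

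*A deterministic rule with parameters $\alpha,(\omega_j)$ satisfies (7) without expectations.*

*Proof.* Set

$$\Lambda_j(\boldsymbol\theta)=\sum_{i\le j}\omega_i\Big(\mathbf g_i^T\boldsymbol\theta-\frac\alpha{\Omega_i}\|\boldsymbol\theta-\boldsymbol\theta_i\|^2\Big),\qquad M_j=\max_{\boldsymbol\theta}\Lambda_j(\boldsymbol\theta),$$

so that $M_0=0$. By Lemma 1(c,d), the sum on the left of (7) is at most $\Lambda_n(\tilde{\boldsymbol\theta})\le M_n$.

The function $\Lambda_j(\boldsymbol\theta)-\omega_j\mathbf g_j^T\boldsymbol\theta$ is known before $\mathbf a_j$ is chosen, and it is at most $\Lambda_{j-1}(\boldsymbol\theta)$. It therefore has the form $M'-Z_j\|\boldsymbol\theta-\mathbf y_j\|^2$, where

$$M'\le M_{j-1},\qquad Z_j=\alpha\sum_{i\le j}\frac{\omega_i}{\Omega_i}\ge\frac{\alpha W_j}\Omega.$$

The center $\mathbf y_j$ is a linear combination of $\boldsymbol\theta_1,\dots,\boldsymbol\theta_j$ and $\mathbf g_1,\dots,\mathbf g_{j-1}$, so it lies in $V_j$. Completing the square gives

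$$M_j-M_{j-1}\le\omega_j\mathbf g_j^T\mathbf y_j+\frac{\omega_j^2\|\mathbf g_j\|^2}{4Z_j}.\tag{8}$$

Because $\mathbf y_j\in V_j$, we have $\mathbb E_j[\mathbf g_j^T\mathbf y_j]=0$. By Lemma 1(b), the right side of (8) has average at most $\nu\Omega\omega_j^2/(4\alpha W_j)$. The event $j\le n$ is determined before the $j$-th choice, so summing proves (7).

The deterministic rule chooses the candidate that minimizes the right side of (8). This needs no new correlations, since $\|\mathbf g_j\|^2=1-2\mathbf a_j^T\bar{\mathbf a}_j+\|\bar{\mathbf a}_j\|^2$ and $\bar{\mathbf a}_j,\mathbf y_j\in V_j$. ∎

We now choose weights that rise linearly and then stay constant.

**Lemma 3.** *Suppose the instance is in $\mathcal D(s,\gamma)$, that (6) holds, and that $K'>0$ satisfies $K'\ge\nu\Omega/\gamma$. Then the random rule has $\mathbb EN\le K'F(s/K')$. A deterministic rule with parameters $s,K'$ has $N\le K'F(s/K')$.*

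*Proof.* Let $u$ correspond to $S=s/K'$ in (4), and put $t_0=K'(1+u)/(2u)$. Define

$$W(t)=\begin{cases}t^2/(2t_0),&t\le t_0,\\ t-t_0/2,&t\ge t_0,\end{cases}\qquad \Phi(t)=\int_0^t\frac{W'^2}W=\begin{cases}2t/t_0,&t\le t_0,\\ 2+\ln\frac{2t-t_0}{t_0},&t\ge t_0.\end{cases}$$

Apply Lemma 2 with $\alpha=1$, $k=m$ and $\omega_j=W(j)-W(j-1)\le1$. At most $s$ anchors have $\sigma_j<\gamma$, so $\sum_{j\le N}\omega_j\sigma_j\ge\gamma(W(N)-s)$. By Cauchy–Schwarz and monotonicity of $W$, we have $\omega_j^2/W(j)\le\Phi(j)-\Phi(j-1)$. Thus

$$\mathbb E\,\psi(N)\le s,\qquad\text{where }\psi=W-K'\Phi/4.$$

Since $W$ is convex and $\Phi$ is concave, Jensen's inequality gives $\psi(\mathbb EN)\le s$.

At $t_*=K'F(s/K')\ge t_0$ we have $2t_*-t_0=K'(1+u)/2=ut_0$. Hence

$$\psi(t_*)=\frac{K'}4(u-1-\ln u)=s,\qquad\psi'(t_*)=\frac u{1+u}>0.$$

Convexity now gives $\mathbb EN\le t_*$. The deterministic case is identical. ∎

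By Lemma 1(a), condition (6) always holds with $\Omega=1/(4\lambda^2)$ and $\nu=1$. Lemma 3 and (5) yield our first result.

**Theorem 1.** *On every instance in $\mathcal D(s,\gamma)$, the iterated dome test with the random rule is exact and uses at most*

$$2s+\frac1{4\lambda^2\gamma}$$

*anchors in expectation. It does not use $s$ or $\gamma$. Given $s$ and $\gamma$, a deterministic rule achieves the same bound.*

### 3.1. The sharp constant

The two bounds in (6) are not attained at the same value of $v_j$. After a short initial stage $v_j$ is nearly constant, and their product can be replaced by approximately $C$.

**Theorem 2.** *As $\gamma\to0$, the bound of Theorem 1 improves to $(1+o(1))KF(s/K)$, uniformly in $s$. This holds in expectation for the random rule, and in the worst case for a deterministic rule given $s,\gamma$.*

*Proof.* Let $k=\lceil\gamma^{-1/2}\rceil=o(K)$, and put $D^2=\frac2k\sum_{j\le\min(N,k)}\Delta_j$. Apply Lemma 2 to the first $k$ steps with $\alpha=1/2$, $\omega_j=1$, $\nu=1$ and $\Omega=1/(4\lambda^2)$. This gives

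$$\mathbb ED^2\le\frac{1+\ln k}{8\lambda^4k}=o(1).\tag{9}$$

Condition on these steps. By Lemma 1(a,c), all later $v_j$ lie in a fixed interval $J\subseteq[1/\mu,1/\lambda]$ of length at most $2D$. Substituting $c=1/v$ in (3) shows that $(1-v^{-2})\,v(1/\lambda-v)\le C$ on $J$. The first factor is 2-Lipschitz there, so

$$\max_J(1-v^{-2})\cdot\max_Jv(1/\lambda-v)\le C+D/\lambda^2.$$

Apply Lemma 3 to the remaining steps with $K'=K\big(1+D/(C\lambda^2)\big)$. Since $F$ is increasing, $K'F(s/K')\le K'F(s/K)$. Taking expectations proves the claim for the random rule. The deterministic rule uses the explicit bound from (9) in place of $D$. ∎

## 4. LOWER BOUNDS

Let $c\in(\lambda,1)$ attain the maximum in (3), and put $R=\sqrt{1-c^2}$. We build codewords from unit vectors $\mathbf u_i\perp\mathbf x$ by setting

$$\mathbf b_i=c\,\mathbf x+R\,\mathbf u_i.\tag{10}$$

The correlations with $\mathbf x$ are then all equal. Only Gram matrices matter, so each example can be realized in dimension $p=m+1$.

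For $\mathbf z\in\operatorname{conv}\{\mathbf u_i\}$, call $\mathbf u_i^T\mathbf z-\|\mathbf z\|^2$ the *margin* of codeword $i$.

**Lemma 4.** *Suppose all margins lie in $[0,1/C]$. Then*

$$\tilde{\boldsymbol\theta}=\mathbf q-\frac{C_{\mathbf z}}{R^2}(c\,\mathbf x+R\,\mathbf z),\qquad\text{where }C_{\mathbf z}=\frac C{1+R^2\|\mathbf z\|^2/c^2}.$$

*Each slack is $C_{\mathbf z}$ times the margin. The solutions of (1) are the vectors $(\lambda C_{\mathbf z}/R^2)\boldsymbol\eta$, where $\boldsymbol\eta$ is a probability vector with $\sum_i\eta_i\mathbf u_i=\mathbf z$.*

*Proof.* For the displayed point $\boldsymbol\theta$, substitution gives

$$\mathbf b_i^T\boldsymbol\theta=1-C_{\mathbf z}(\mathbf u_i^T\mathbf z-\|\mathbf z\|^2)\in[0,1].$$

Any such $\boldsymbol\eta$ has average margin zero, so it is supported on codewords of margin zero. Hence (2) holds. Conversely, (2) forces every solution to be nonnegative. Its components along $\mathbf x$ and orthogonal to $\mathbf x$ then give the stated form. ∎

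### 4.1. Two hidden codewords

In the first example, one correlation distinguishes a solution with two nonzero weights from a solution with $m$.

**Theorem 3.** *Consider safe, possibly randomized tests.*

*(a) Fix $\epsilon\in(0,1)$ and let $\gamma$ be sufficiently small. For every anchor test there is an instance in $\mathcal D(2,\gamma)$ on which, with probability at least $1-\epsilon$, it either uses more than $(1-\epsilon)K$ anchors or rejects nothing.*

*(b) Let $\gamma$ be sufficiently small and $m\ge K$. For every pair test there is an instance in $\mathcal D(2,\gamma)$ with $m$ codewords on which, with probability at least $1/2$, it either makes more than $mK/50$ queries or rejects nothing.*

*Proof.* Let $d=\lfloor(1-\epsilon)K\rfloor$, with $\epsilon=0.1$ in (b), and let $\chi=d^{-1/2}$. Take orthonormal vectors $\mathbf e,\mathbf e_0,\dots,\mathbf e_{d+2},\mathbf f_1,\dots,\mathbf f_m$ orthogonal to $\mathbf x$. Two indices are *special*. Every other index has a color $\xi(i)\in\{1,\dots,d\}$ and the vector

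$$\mathbf u_i=\sqrt\chi\,\mathbf e_0+\sqrt{1-2\chi}\,\mathbf e_{\xi(i)}+\sqrt\chi\,\mathbf f_i.\tag{11}$$

Two such vectors have inner product $1-\chi$ if their colors agree, and $\chi$ otherwise. We complete the dictionary in two ways.

*Dense completion.* Give the special indices colors $d+1$ and $d+2$ in (11). Let $n_\xi$ be the size of color class $\xi$, and take

$$\eta_i\propto\big((1-2\chi)n_{\xi(i)}+\chi\big)^{-1}.$$

Then $\mathbf z=\sum\eta_i\mathbf u_i$ has the same inner product with every $\mathbf u_i$, so all margins vanish. The vectors are linearly independent. By Lemma 4, the solution is unique and all its weights are nonzero.

*Sparse completion.* Put

$$\mathbf r=\sqrt\chi\,\mathbf e_0+\frac{\sqrt{1-2\chi}}d\sum_{\xi=1}^d\mathbf e_\xi,\qquad\mathbf z=\frac{\chi\,\mathbf r}{\|\mathbf r\|^2}.$$

Give the special indices the vectors $\mathbf z\pm\sqrt{1-\|\mathbf z\|^2}\,\mathbf e$. They have mean $\mathbf z$ and margin zero. Every other index has $\mathbf u_i^T\mathbf r=\|\mathbf r\|^2$, hence $\mathbf u_i^T\mathbf z=\chi$ and margin

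$$\frac{\chi(1-2\chi)}{d\chi+1-2\chi}=\frac{1-o(1)}d.$$

Since $\|\mathbf z\|^2\le\chi=o(1)$, this instance lies in $\mathcal D(2,\gamma)$ for small $\gamma$.

The two completions differ only in the correlation between the special codewords. A safe test therefore rejects nothing on the sparse completion unless it has seen that correlation. We fix the test's random choices and bound the probability of seeing it on a random sparse completion. Averaging then gives a fixed hard instance.

(a) Use each color $n\ge2d/\epsilon$ times, and arrange the codewords uniformly at random. A nonspecial anchor reveals its color class and nothing else. After fewer than $d$ such anchors, the special pair is uniformly distributed among at least $n+2$ unrevealed indices. The probability that one of the first $d$ anchors is special is thus at most $2d/(n+2)\le\epsilon$.

(b) Color all $m$ indices independently and uniformly, and run the test on this fully colored dictionary for at most $Q=\lfloor mK/50\rfloor$ queries. Call an index *matched* once it occurs in a queried pair of equal colors.

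At most $4Q/d$ indices occur in $d/2$ or more queries. Consider an unmatched index that has occurred in fewer than $d/2$. Conditional on the answers and on all other colors, its color is uniform over more than $d/2$ values. Its next query therefore matches it with probability at most $2/d$. Each query has two endpoints, so the expected number of matched indices is at most $8Q/d$.

Now choose the special pair uniformly and independently. Unless the run above matches a special index or queries the special pair, it is also the run on the sparse completion. Since $m>d$, this exception has probability at most

$$\frac{16Q}{md}+\frac{2Q}{m(m-1)}\le\frac{18Q}{md}\le\frac12.\qquad∎$$

### 4.2. The exact number of anchors

The bounds so far leave open whether the true count is simply $s+K$. The next theorem shows that it is larger for deterministic tests when $s$ and $K$ are comparable. An adversary can make a prescribed, slowly decreasing fraction of the anchors have slack at least $\gamma$, and can decide which ones after all have been chosen.

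**Theorem 4.** *As $\gamma\to0$, uniformly over $s\ge2$,*

$$\kappa(s,\gamma)=(1+o(1))\,K\,F(s/K).$$

*Proof.* Theorem 2 gives the upper bound. For the lower bound, we may pass to a subsequence on which $s/K\to S\in[0,\infty]$. The case $S=0$ follows from Theorem 3(a).

For $S=\infty$, take $m=s$ orthonormal vectors $\mathbf u_i$. All weights are nonzero. If three codewords, say $1,2,3$, are not anchors, replace $\mathbf u_3$ by $(\mathbf u_1+\mathbf u_2)/\sqrt2$. No answer changes. With $\mathbf z$ the mean of the other $s-1$ vectors, Lemma 4 shows that codeword 3 now has positive slack. Both instances lie in $\mathcal D(s,\gamma)$, so $\kappa\ge s-2$. This suffices by (5).

Now suppose $0<S<\infty$.

*Step 1: the schedule.* Fix $S'\in(0,S)$ and let $u$ correspond to $S'$ in (4). Put $T=F(S')$ and $t_0=(1+u)/(2u)$. On $(0,T]$ define

$$f(t)=\begin{cases}1/t,&t\le t_0,\\ 1/(2t-t_0),&t\ge t_0,\end{cases}\qquad\pi(t)=f(t)-\int_t^Tf^2.$$

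Here $f(T)=2/(1+u)$. Integration gives $\pi(t)=(f(t)+f(T))/2$ for $t\ge t_0$, and $\pi(t)=1$ for $t\le t_0$. Thus $\pi$ is positive and nonincreasing, and

$$\int_0^T(1-\pi)=(T-t_0)\frac u{1+u}-\frac{\ln u}4=S'.$$

For an integer $L$ and $1\le l<L$, let $n_l$ be the largest integer strictly below $L\,\pi((l+1)T/L)$. By convergence of Riemann sums, all large $L$ satisfy

$$\frac TL\sum_{l=1}^{L-1}\Big(1-\frac{n_l}L\Big)<S.\tag{12}$$

Fix such an $L$. Constants below may depend on $L$ and $S'$. Put

$$r=\Big\lfloor\Big(1-\frac1L\Big)\frac{TK}L\Big\rfloor,\qquad\delta=\frac T{Lr},\qquad k=(L-1)r.$$

Then $\delta K\to L/(L-1)>1$. For $1\le j\le k$, let $t_j=T/L+j\delta$ and $\beta_j=\delta f(t_j)$. Step $j$ belongs to *phase* $l=\lceil j/r\rceil$. We show that $k$ anchors do not suffice.

*Step 2: labels.* A *plan* is a tuple $A=(A_1,\dots,A_{L-1})$ of subsets of $\{1,\dots,L\}$ with $|A_l|=n_l$. A *label* is a pair $(\xi,A)$ consisting of a color $\xi\in\{1,\dots,L\}$ and a plan. The dictionary has $k+3$ codewords with each label.

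Take mutually orthogonal copies $H_1,\dots,H_{L-1}$ of $\mathbb R^L$. Take orthonormal vectors $\mathbf e,\mathbf e_1,\dots,\mathbf e_k,\mathbf e'_1,\dots,\mathbf e'_L$ orthogonal to these spaces, with everything orthogonal to $\mathbf x$. Set $\boldsymbol\phi_0=\mathbf 0$ and $\boldsymbol\phi_l=\mathbf 1_{A_l}-(n_l/L)\mathbf 1$. In $H_l$ define

$$\mathbf h_l(\xi)=\delta^{1/3}(\mathbf 1_{\{\xi\}}-\mathbf 1/L),\qquad\boldsymbol\zeta_l(A)=\delta^{2/3}(\boldsymbol\phi_l-\boldsymbol\phi_{l-1}).$$

Write $\mathbf h_{\le l},\boldsymbol\zeta_{\le l}$ for the sums over the first $l$ spaces, and $\mathbf h,\boldsymbol\zeta$ for the full sums. Each $\boldsymbol\phi_l$ has coordinate sum zero, so telescoping gives

$$\mathbf h_{\le l}(\xi)^T\boldsymbol\zeta(A)=\delta\big(\mathbf 1_{A_l}(\xi)-n_l/L\big).\tag{13}$$

Also $\sum_\xi\mathbf h(\xi)=\mathbf 0$, and $\|\boldsymbol\zeta(A)\|=O(\delta^{2/3})$ for every plan.

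Below, $\rho$ denotes the positive coefficient that makes the vector in question a unit vector. The other terms always have norm $O(\delta^{1/3})$, so $\rho=1-o(1)$.

*Step 3: answering the test.* If the $j$-th anchor has label $(\xi,A')$ and is chosen in phase $l$, assign it the vector

$$\mathbf u=\mathbf h_{\le l}(\xi)+\boldsymbol\zeta_{\le l}(A')+\sum_{i<j}\beta_i\mathbf e_i+\rho\,\mathbf e_j.\tag{14}$$

Every vector assigned later will have coordinates $\beta_1,\dots,\beta_j$ on $\mathbf e_1,\dots,\mathbf e_j$. Its component in $H_1\oplus\dots\oplus H_l$ will be $\mathbf h_{\le l}+\boldsymbol\zeta_{\le l}$, evaluated at its own label. Hence all correlations with (14) are already determined and can be reported.

Continue until there are $k$ distinct anchors, adding arbitrary ones if the test stops early.

*Step 4: completing the dictionary.* Choose the plan $A$ in which $A_l$ consists of the $n_l$ colors anchored most often in phase $l$. Put $\tau=\delta^{2/3}$ and

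$$\mathbf z=\boldsymbol\zeta(A)+\sum_{i\le k}\beta_i\mathbf e_i+\tau\mathbf e,\qquad\mathbf p(\xi,A')=\mathbf h(\xi)+\boldsymbol\zeta(A')+\sum_{i\le k}\beta_i\mathbf e_i.$$

For each color $\xi$, choose two unanchored codewords with label $(\xi,A)$ and assign them

$$\mathbf p(\xi,A)+\Big(\tau-\frac{\mathbf h(\xi)^T\boldsymbol\zeta(A)}\tau\Big)\mathbf e\pm\rho\,\mathbf e'_\xi.\tag{15}$$

Assign every other unanchored codeword the vector $\mathbf p+\rho\,\mathbf e$ for its own label. These assignments agree with all answers in Step 3.

The $2L$ vectors (15) have mean $\mathbf z$ and margin zero. The other unanchored codewords have margin $\rho\tau+O(\delta)>\delta$. By (13), the anchor (14) has margin

$$\begin{aligned}&\delta\big(\mathbf 1_{A_l}(\xi)-n_l/L\big)+\rho\beta_j-\sum_{i\ge j}\beta_i^2+O(\delta^{4/3})\\&\qquad=\delta\big(\mathbf 1_{A_l}(\xi)+\pi(t_j)-n_l/L+o(1)\big).\end{aligned}$$

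The error is uniform because $f$ is bounded and Lipschitz on $[T/L,T]$. By the choice of $n_l$, the difference $\pi(t_j)-n_l/L$ is bounded below by a positive constant. For small $\gamma$, every anchor therefore has positive margin, and its margin exceeds $\delta$ when $\xi\in A_l$.

Since $\|\mathbf z\|=o(1)$, Lemma 4 applies, and a margin above $\delta$ gives slack at least $\gamma$. At least $rn_l/L$ anchors of phase $l$ have their color in $A_l$. The number of codewords with slack below $\gamma$ is thus at most

$$2L+r\sum_{l=1}^{L-1}(1-n_l/L).$$

By (12), this is at most $s$ for small $\gamma$. So the instance lies in $\mathcal D(s,\gamma)$.

*Step 5: the contradiction.* A convex representation of $\mathbf z$ can use only the vectors (15). The coordinates $\mathbf e'_\xi$ force equal weights within each pair, and the $H_1$ component forces equal weights across colors. Thus all $2L$ lasso weights are nonzero.

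There is a third unanchored codeword with label $(1,A)$. It has positive slack, so a test that is exact within $k$ anchors rejects it. Exchange its vector with one of the vectors (15) of the same label. No answer changes, and the test now rejects a codeword of nonzero weight.

Hence $\kappa>k$, where $k/K\to(1-1/L)^2F(S')$. Letting $L\to\infty$ and then $S'\to S$ completes the proof. ∎

### 4.3. Arbitrary pairs

An anchor test computes entire columns of the Gram matrix. Over a wide range of parameters, choosing individual entries saves at most a constant factor.

**Theorem 5.** *Let $\gamma$ be sufficiently small, $2\le s\le K^2/4$ and $m\ge2(s+K)$. Among safe randomized pair tests that are exact on the $m$-codeword instances of $\mathcal D(s,\gamma)$, the optimal worst-case expected number of queries lies between $m(s+K)/200$ and $3m(s+K)$.*

*Proof.* The upper bound follows from Theorem 2 and (5). If $s<K$, Theorem 3(b) gives the lower bound $mK/100\ge m(s+K)/200$.

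Suppose $s\ge K$. Take $s$ codewords (10) with orthonormal vectors $\mathbf u_j=\mathbf e_j$. Lemma 4 applies with $\mathbf z=s^{-1}\sum_j\mathbf e_j$. It gives $C_{\mathbf z}=(1-o(1))C$ and $c\,\mathbf x^T\tilde{\boldsymbol\theta}=1+C_{\mathbf z}/s$.

Choose $c'\in(0,c)$ with $c'\mathbf x^T\tilde{\boldsymbol\theta}=1-\gamma$, and let $R'=\sqrt{1-c'^2}\ge R$. Add $m-s$ codewords $c'\mathbf x+R'\mathbf f_i$, using new orthonormal directions $\mathbf f_i$. They leave $\tilde{\boldsymbol\theta}$ unchanged and have slack $\gamma$, so all must be rejected.

Suppose an added codeword $i$ is rejected while the set $J=\{j\le s:(i,j)\text{ was not queried}\}$ has at least $s/2$ elements. Replace $\mathbf f_i$ by $-|J|^{-1/2}\sum_{j\in J}\mathbf e_j$. No answer changes, but now

$$\mathbf b_i^T\tilde{\boldsymbol\theta}\ge1-\gamma+\frac{C_{\mathbf z}}{\sqrt{2s}}\ge1-\gamma+(\sqrt2-o(1))\gamma>1.$$

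The dual solution obtained without $\mathbf b_i$ is therefore infeasible for the modified instance. Every solution of that instance has $w_i\ne0$, which contradicts safety.

Each added codeword thus costs more than $s/2$ queries. The total is at least $(m-s)s/2\ge m(s+K)/8$. ∎

## 5. CONCLUSION

The dome test is the first step of a procedure that ends at the core rejection test. For unit-norm data with at most $s$ slacks below $\gamma$, the procedure uses at most $2s+1/(4\lambda^2\gamma)$ anchors in expectation. As $\gamma\to0$ with $\lambda,\mu$ fixed and $s\ge2$, its deterministic version attains the optimal deterministic count $(1+o(1))KF(s/K)$. Randomization cannot improve the leading term when $s=o(K)$. We do not know whether it can improve the constant when $s$ and $K$ are comparable.

These results count correlations. The procedure also solves one low-dimensional lasso problem per step, and we have not measured its running time. The lower bounds do not cover methods that read the coordinates of codewords or multiply the dictionary by arbitrary vectors.
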